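# Multilevel Analyses of Clustered SMARTs with Many Measurement Occasions: Sharp Limits under a Heteroscedastic Exchangeable Working Variance

Claude

*Autonomous unpublished manuscript*

Clustered, sequential, multiple assignment, randomized trials (SMARTs) often have few clusters but can measure each participant many times. Durham et al. (2026) proposed a three-level estimator for such trials and derived its normal limit for a fixed number of occasions $M$. This manuscript determines how far that result extends when $M$ grows with the number of clusters $N$. We study their exchangeable working correlation with occasion-specific variances, in a prototypical design with equal cluster sizes, equally spaced occasions and no covariates. The mean and variance models are both assumed correct, with moment and nondegeneracy conditions. The estimator keeps its normal limit throughout this class if and only if $M=o(\sqrt N)$. A cross-fitted version keeps it when $M=o(N)$, and no estimator keeps it beyond that range. Our central result is a Gaussian example in which the fitting algorithm has an explicit limit when $M$ is proportional to $N$. There, correlation between response status and the outcome produces bias. When the two are independent, there is a sharp threshold in $M/N$ for any estimand that involves the direction of the standard deviation profile. Below it, sandwich intervals undercover by an explicit amount. Above it, the algorithm converges to one of two wrong values, and coverage tends to zero.

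## 1 Introduction

A clustered SMART randomizes intact groups, such as schools, at successive decision points. Its usual primary aim is to compare the clustered adaptive interventions (cAIs) embedded in the design. Lu et al. (2016) and Seewald et al. (2020) developed weighted estimating equations for repeated measures in individually randomized SMARTs. NeCamp et al. (2017) treated clustered trials with one outcome measurement.

Durham et al. (2026) joined these approaches. They recommend letting the working variance change over time, and they find little cost to over-specifying it in simulations with three occasions. They also suggest that more occasions may add precision, and they leave the number of occasions as a topic for future work. The question is practical. Their motivating trial, ASIC, followed 94 schools for 42 weeks, so weekly data would give about one occasion for every two clusters.

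It is known that estimating many weights can be harmful. Carroll and Cline (1988) and Chen and Shao (1993) study weighted least squares with independent errors and many estimated variances. Altonji and Segal (1996) and Newey and Smith (2004) trace a bias in moment estimators to correlation between the moments and their estimated weights. Bai et al. (2021) point out a related effect of asymmetric errors in panels. Donald et al. (2003) give square-root growth conditions for unrestricted weight matrices. Xie and Yang (2003) treat estimating equations with large clusters and a nonrandom working correlation. For a fixed number of moments, Windmeijer (2005) and Hansen and Lee (2021) account for the dependence of the weights on the fitted mean, and the latter give conditions under which iteration is a contraction. To our knowledge, none of this work describes what an iterated fit does once the number of occasions is comparable to the sample size.

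Our primary contribution is such a description for the algorithm of Durham et al., in a correctly specified Gaussian trial (Theorem 2). It reveals two failures:

- The unequal weights of responders and non-responders act like skewness. When response is correlated with the outcome, they cause a bias of order $M/N$.
- When response is independent of the outcome, that bias vanishes. The root near the truth nevertheless becomes repelling at an explicit value of $M/N$.

Our second contribution is a lower bound for all estimators (Theorem 4). Theorems 1 and 3 supply the matching positive results, by standard perturbation and sample-splitting arguments. The four theorems together locate two thresholds: $\sqrt N$ for the published algorithm and $N$ for the problem itself.

## 2 Clustered SMARTs with Many Repeated Measures

### 2.1 Notation

There are $N$ independent, identically distributed clusters of fixed size $n\ge2$. Outcomes are measured at $M$ equally spaced times from $0$ to $1$, and the second decision point $t^*\in(0,1)$ is fixed. Throughout, $M=M_N\to\infty$.

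Each cluster is randomized equally between $a_1=\pm1$. Non-responders ($R=0$) are randomized equally again between $a_2=\pm1$. The four embedded cAIs are $d=(a_1,a_2)$. Let $w_{id}=0$ if the history of cluster $i$ is inconsistent with $d$. Otherwise let $w_{id}=2$ for a responder and $w_{id}=4$ for a non-responder. Thus $\sum_d w_{id}=4$. The observed outcomes equal the potential outcomes $Y^{(d)}_{ijt}$ whenever $w_{id}>0$.

### 2.2 Modeling

We use the piecewise linear mean model of Durham et al., without covariates:
$$\mu_t(d;\theta)=\gamma_0+(\gamma_1+\gamma_2a_1)\min(t,t^*)+(\gamma_3+\gamma_4a_1+\gamma_5a_2+\gamma_6a_1a_2)(t-t^*)_+ .$$
Here $\theta=(\gamma_0,\dots,\gamma_6)$, and $D_d$ denotes the $M\times7$ design matrix.

The working variance is their running example. It has a standard deviation $s^d_t$ for each occasion and cAI, an exchangeable within-person correlation $\rho_w^d$, and an exchangeable between-person correlation $\rho_b^d$. Let $\varepsilon^d_{ijt}=\{Y^{(d)}_{ijt}-\mu_t(d;\theta_0)\}/s_t^d$, and let $\bar\varepsilon_i^d\in\mathbb R^M$ be its average over individuals $j$. Under this model, $\bar\varepsilon_i^d$ has covariance
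$$\Sigma_d=\alpha_dI+\beta_d\mathbf 1\mathbf 1^\top,\qquad \alpha_d=\frac{1-\rho^d_w}{n},\qquad \beta_d=\frac{\rho_w^d+(n-1)\rho_b^d}{n}.$$

For a constant $C_0$, let $\mathcal P(C_0)$ be the class of laws satisfying the following for every $d$.

1. The mean model is correct, with true value $\theta_0$.
2. The variance model is correct, with $C_0^{-1}\le s_t^d\le C_0$, $\rho_b^d\ge0$ and $\rho_b^d+C_0^{-1}\le\rho_w^d\le1-C_0^{-1}$.
3. $\mathbb E|\varepsilon^d_{ijt}|^8\le C_0$, and for all $v\in\mathbb R^M$,
$$\mathbb E(v^\top\bar\varepsilon_i^d)^4\le C_0(v^\top\Sigma_dv)^2,\qquad \mathbb E\{(1-R_i^{(a_1)})(v^\top\bar\varepsilon_i^d)^2\}\ge v^\top\Sigma_dv/C_0 .$$

### 2.3 Estimation Algorithm

The estimator solves
$$\sum_{i}\sum_d w_{id}\,(\mathbf 1_n\otimes D_d)^\top (V^d)^{-1}\{\mathbf Y_i-(\mathbf 1_n\otimes D_d)\theta\}=0. \tag{1}$$
Algorithm 1 of Durham et al. starts from the solution $\hat\theta_0$ with $V^d=I$. Given $\hat\theta_k$, it estimates the working covariance $V^d$ by weighted moments of the residuals, and then solves (1) for $\hat\theta_{k+1}$. Appendix A1 gives the formulas. We write $\hat\theta_\infty$ for the limit when it exists.

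Their theorem gives $c^\top\hat\theta$ the asymptotic variance $\sigma_N^2(c)=c^\top J^{-1}QJ^{-1}c/N$. Here $-J$ is the expected derivative and $Q$ is the covariance of one cluster's term in (1), both evaluated at the true mean and variance. We call an estimator **oracle normal** for the sequence $M_N$ if
$$c^\top(\hat\theta-\theta_0)/\sigma_N(c)\Rightarrow\mathcal N(0,1)$$
for every $c\neq0$, every $C_0$ and every sequence of laws in $\mathcal P(C_0)$.

## 3 A Gaussian Data-Generative Model

Choose $\theta_0$ and $\theta_s$ with $\gamma_5=\gamma_6=0$, such that $\mu_t(d;\theta_s)>0$ on $[0,1]$. **Model G** is
$$Y^{(d)}_{ijt}=\mu_t(d;\theta_0)+\mu_t(d;\theta_s)\,(U_{ij}+e_{ijt}).$$
The vector $U_i\in\mathbb R^n$ is centered Gaussian, with variances $\rho_w$ and covariances $\rho_b$, where $0\le\rho_b<\rho_w<1$. The $e_{ijt}$ are independent $\mathcal N(0,1-\rho_w)$ variables, independent of $(U_i,R_i)$. Response $R_i$ is the same under both first-stage options, has probability $r<1$, and may depend on $U_i$. The law of $(U_i,R_i)$ does not change with $N$.

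Model G lies in $\mathcal P(C_0)$ for a fixed $C_0$. For the last inequality in Assumption 3, note that a standard normal variable carries a fixed share of its second moment on every event of probability $1-r$.

The special feature of Model G is that the standard deviation profile is itself piecewise linear. This includes constant variance and constant coefficient of variation. We consider estimands with $c^\top\theta_s\ne0$. These include the end-of-study mean of any cAI, and the end-of-study contrast of two cAIs whose final standard deviations differ.

Write $\bar U_i=n^{-1}\sum_jU_{ij}$, which has variance $\beta$, and put
$$\tau_N=(4-2r)\frac MN,\qquad \phi=\frac{\operatorname{Cov}(R_i,\bar U_i)}{2-r},\qquad \chi=\frac{\mathbb E\{(2-R_i)\,n^{-1}\sum_jU_{ij}^2\}}{2-r}+\frac{1-\rho_w}{2}.$$
We take $\phi\ge0$. The other sign follows by negating the residuals.

## 4 Asymptotic Distribution

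### 4.1 Few Occasions

**Theorem 1.** *If $M=o(\sqrt N)$, then $\hat\theta_k$ is oracle normal for any, possibly data-dependent, choice of $k\ge1$.*

### 4.2 Many Occasions

For $\tau>0$, define
$$\Gamma(\omega)=\frac{\tau(\chi+2\phi\omega+\omega^2)}{(1+\omega^2)^2}+\frac1{\beta+\omega^2},\qquad F(\omega)=\frac{\tau(\omega+\phi)}{(1+\omega^2)\,\Gamma(\omega)}. \tag{2}$$
When $\tau_N\to\tau$, one pass of the algorithm takes $\theta_0+\omega\theta_s$ to $\theta_0+F(\omega)\theta_s+o_p(1)$. The fixed points of $F$ are the real roots of
$$P(\omega)=\tau(\beta+\omega^2)\{\phi+(1-\chi)\omega-\phi\omega^2\}-\omega(1+\omega^2)^2 .$$
Let $\widehat{\rm se}$ denote the plug-in sandwich standard error of $c^\top\hat\theta_\infty$.

**Theorem 2.** *Assume Model G and $c^\top\theta_s\neq0$. Then $N\sigma_N^2(c)\to\beta(c^\top\theta_s)^2$, and the following hold.*

**(a) Bias.** *If $M=o(N)$, then uniformly in $k\ge1$,*
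$$\hat\theta_k-\theta_0=\Big\{\frac1N\sum_i\bar U_i+2\beta\operatorname{Cov}(R_i,\bar U_i)\frac MN\Big\}\theta_s+o_p\Big(N^{-1/2}+\frac MN\Big).$$

*In the remaining parts, $\tau_N\to\tau\in(0,\infty)$. In each of them the algorithm converges with probability tending to one.*

**(b) Correlated response.** *Let $\phi>0$, and suppose that the smallest positive root $\omega_*$ of $P$ is simple, as it is for all but finitely many $\tau$. Then $\hat\theta_\infty\to_p\theta_0+\omega_*\theta_s$.*

**(c) Independent response, below the threshold.** *Let $R_i$ be independent of $U_i$, and let*
$$\tau<\tau_c:=\frac{2}{\beta(1-\rho_w)}.$$
*Then $\hat\theta_\infty-\theta_0=O_p(N^{-1/2})$, but*
$$\frac{c^\top(\hat\theta_\infty-\theta_0)}{\widehat{\rm se}}\Rightarrow\mathcal N\Big(0,\frac1{(1-\lambda)^2}\Big),\qquad \lambda=\frac{2\tau\beta}{2+\tau\beta(1+\rho_w)}<1 .$$

**(d) Independent response, above the threshold.** *Let $R_i$ be independent of $U_i$, and let $\tau>\tau_c$. Then $\hat\theta_\infty$ converges in law to the distribution with mass $1/2$ at each of $\theta_0\pm\omega_*\theta_s$, where*
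$$\omega_*^2=\frac{\nu+\sqrt{\nu^2-4\nu(1-\beta)}}2-1>0,\qquad \nu=\frac{\tau(1-\rho_w)}2 .$$

*In (b) and (d), $\widehat{\rm se}=O_p(N^{-1/2})$, so the coverage of Wald intervals tends to zero.*

When $\beta<1/2$, the transition is discontinuous: the limiting error jumps from $0$ to $\sqrt{(1-2\beta)/\beta}$ standard deviations as $\tau$ crosses $\tau_c$. For large $\tau$, the error in (d) grows like $\sqrt\tau$.

The mechanism behind (d) can be described informally. If the fitted mean is too high, then occasions with high sample means have small residuals and receive small variance estimates. An exchangeable working correlation gives those occasions large weights and gives other occasions negative weights. The next fit is then pulled upward again. With enough occasions, each pass increases the error.

### 4.3 A Cross-Fitted Estimator

Split the clusters into two fixed halves. Within each half, compute $\hat\theta_0$ and the moment estimates of $V^d$. Then solve (1) once, giving each cluster the matrices estimated from the other half. Splitting of this kind is a standard remedy for estimated weights (Altonji and Segal, 1996; Young and Shah, 2024).

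**Theorem 3.** *If $M=o(N)$, the cross-fitted estimator is oracle normal. Along every sequence of laws in $\mathcal P(C_0)$, the ratio of its sandwich standard error to $\sigma_N(c)$ tends to one in probability.*

### 4.4 A Lower Bound for All Estimators

**Theorem 4.** *Suppose that $c$ has a nonzero coefficient on at least one of $\gamma_0,\dots,\gamma_4$. There are a constant $C_0$ and a constant $c_0>0$, the latter depending only on $n$, with the following property. Let $M/N\to m\in(0,\infty]$ and $0<v<\infty$. Suppose that an estimator satisfies $c^\top(\hat\theta-\theta_0)/\sigma_N(c)\Rightarrow\mathcal N(0,v)$ along every sequence of laws in $\mathcal P(C_0)$. Then $m<\infty$ and*
$$v\ge1+c_0\min(m,\sqrt m).$$

The condition on $c$ covers the end-of-study, area-under-the-curve and second-stage slope contrasts between cAIs with different first-stage options.

**Corollary.** *Algorithm 1, stopped after any $k\ge1$ passes, is oracle normal if and only if $M=o(\sqrt N)$. An oracle normal estimator exists if and only if $M=o(N)$.*

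*Proof.* Sufficiency follows from Theorems 1 and 3. If $M/N\not\to0$, apply Theorem 4 along a subsequence. If $M=o(N)$ but $M/\sqrt N\not\to0$, apply Theorem 2(a) with $\phi>0$. ∎

## 5 Numerical Illustration

Take $n=2$, $\rho_w=0.5$, $\rho_b=0.3$ and $r=0.5$. Then $\beta=0.4$, and the threshold is $M/N=10/3$. The table evaluates the limits in Theorem 2. It is neither a simulation nor a reanalysis of ASIC. Errors are for a cAI mean, in outcome standard deviations.

| $M/N$ | Error when $R=1\{\bar U>0\}$ | Error when $R$ is independent | Coverage of a 95% interval when $R$ is independent |
|---|---|---|---|
| 0.1 | 0.02 | 0 | 0.92 |
| 43/94 | 0.11 | 0 | 0.77 |
| 1 | 0.28 | 0 | 0.53 |
| 5 | 1.14 | ±1.41 | 0 |

The second row corresponds to weekly measurement in a trial of ASIC's size. Its error under correlated response is about 1.6 times the limiting oracle standard error $\sqrt{\beta/94}$.

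## 6 Discussion

These results do not contradict the fixed-$M$ theorem of Durham et al. They show that the advice to estimate a separate variance at each occasion has a limited range, even when every model is correct. Cross-fitting extends that range to the largest one possible for the class we study.

Several questions remain open. We have not analyzed the AR(1) within-person working correlation used in the published ASIC analysis. Nor have we treated covariates, unequal cluster sizes or finite-sample adjustments to the sandwich. The explicit limits in Theorem 2 rely on the standard deviation profile lying in the mean model. Theorem 4 locates the threshold exactly, but we do not claim that its bound on $v$ is the best possible.

# Technical Appendices

Constants $C$ may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Products and powers of vectors are taken entrywise. Let $\Pi=I-\mathbf 1\mathbf 1^\top/M$, and let $\operatorname{av}(v)$ be the average entry of $v$. We drop the index $d$ when it is fixed. Inequalities involving estimated quantities hold with probability tending to one.

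## A1 The Algorithm as a Random Map

Put $\hat w_d=N^{-1}\sum_iw_{id}$, $p_{id}=w_{id}/(N\hat w_d)$ and $X_d=\operatorname{diag}(s^d)^{-1}D_d$. Define
$$\zeta_t=\sum_ip_{i}\bar\varepsilon_{it},\qquad q_t=\frac12\sum_ip_i\Big(\frac1n\sum_j\varepsilon_{ijt}^2-1\Big),\qquad \xi_t=|\zeta_t|+|q_t|+N^{-1/2}.$$
By randomization, $\hat w=1+O_p(N^{-1/2})$, and $\hat w\zeta_t$ and $\hat wq_t$ are averages of independent centered variables. Hence
$$\sum_t\xi_t^k=O_p(MN^{-k/2}) \tag{3}$$
for $k\le4$, and for every $k$ in Model G. In particular, $\max_t\xi_t=o_p(1)$ when $M=O(N)$.

Suppose the current fit is $\theta_0+h$, and let $b=Xh$. The estimated standard deviation at time $t$ is $s_t/g_t$, where
$$g_t=(1+2q_t-2b_t\zeta_t+b_t^2)^{-1/2}. \tag{4}$$
Let $\varrho_{ij}=M^{-1}\sum_tg_t(\varepsilon_{ijt}-b_t)$. The correlation estimators in Section 6.1 of Durham et al. can be written as
$$\hat\rho_w=\frac{M\sum_ip_i\,n^{-1}\sum_j\varrho_{ij}^2-1}{M-1},\qquad \hat\rho_b=\sum_ip_i\sum_{j\ne j'}\frac{\varrho_{ij}\varrho_{ij'}}{n(n-1)}. \tag{5}$$
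These determine $\hat\alpha$, $\hat\beta$ and $\hat\Sigma$. With $G=\operatorname{diag}(g)$ and $H=G\hat\Sigma^{-1}G$,
$$v^\top Hv'=\frac{\langle\Pi Gv,\Pi Gv'\rangle}{\hat\alpha}+\frac{\operatorname{av}(Gv)\operatorname{av}(Gv')}{\hat\beta+\hat\alpha/M}. \tag{6}$$
The working correlation matrix sends $\mathbf 1_n\otimes v$ to $\mathbf 1_n\otimes n\hat\Sigma v$. Equation (1) therefore reduces to cluster averages, and the next fit is $\theta_0+\Psi(h)$, where
$$\Psi(h)=\hat J^{-1}\sum_d\hat w_dX_d^\top H_d\zeta^d,\qquad \hat J=\sum_d\hat w_dX_d^\top H_dX_d. \tag{7}$$
The matrix $M^{-1}\sum_dD_d^\top D_d$ has a positive definite limit. Thus the starting error $h_0=\hat\theta_0-\theta_0$ is $O_p(N^{-1/2})$.

**Lemma 1.** *Let $M=O(N)$. Consider a set of $h$ on which $\max_t|b_t-\omega|\le CN^{-1/2}$, for bounded numbers $\omega=\omega(h)$. Put $y=1+\omega^2$. Uniformly on this set,*
$$\hat\rho_w=\frac{\rho_w+\omega^2}{y}+o_p(1),\qquad \hat\rho_b=\frac{\rho_b+\omega^2}y+o_p(1).$$
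*Both errors are $O_p(\max_t\xi_t)$. Consequently $y\hat\alpha=\alpha+o_p(1)$ and $y\hat\beta=\beta+\omega^2+o_p(1)$.*

*Proof.* By (4), $|g_t-y^{-1/2}|\le C\xi_t$. Hence $\varrho_{ij}$ differs from $y^{-1/2}\{\operatorname{av}(\varepsilon_{ij})-\omega\}$ by at most $C\{1+\operatorname{av}|\varepsilon_{ij}|\}\max_t\xi_t$. The variables $\operatorname{av}(\varepsilon_{ij})$ have variance $\rho_w+(1-\rho_w)/M$, covariance $\rho_b$ within clusters, and bounded fourth moments. Apply Chebyshev's inequality in (5). ∎

The eigenvalues of the full working correlation matrix are $1-\hat\rho_w$, $1-\hat\rho_w+M(\hat\rho_w-\hat\rho_b)$ and $n(\hat\alpha+M\hat\beta)$. By Lemma 1, they are bounded away from zero on such sets.

## A2 Proofs of Theorems 1 and 3

We have $J=\sum_dX_d^\top\Sigma_d^{-1}X_d$. Write $|h|_J^2=h^\top Jh$. The diagonal entries of $\Sigma$ are at most one, so $v^\top\Sigma^{-1}v\ge\max_tv_t^2$. It follows that $|h|\le C|h|_J$.

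Let $\tilde h=J^{-1}\sum_d\hat w_dX_d^\top\Sigma_d^{-1}\zeta^d$. Then $J^{1/2}\tilde h$ is the average of the centered vectors
$$o_i=J^{-1/2}\sum_dw_{id}X_d^\top\Sigma_d^{-1}\bar\varepsilon_i^d .$$
By Assumption 3, these have bounded fourth moments. A non-responder contributes to only one $d$, so the same assumption gives $\operatorname{Cov}(o_i)\succeq(4/C_0)I$. Lyapunov's theorem now gives $c^\top\tilde h/\sigma_N(c)\Rightarrow\mathcal N(0,1)$. An estimator is therefore oracle normal if $|\hat\theta-\theta_0-\tilde h|_J=o_p(N^{-1/2})$.

**Lemma 2.** *If $M=o(N)$, then for each fixed $L$,*
$$\sup_{|h|\le LN^{-1/2}}\|\Sigma^{1/2}H\Sigma^{1/2}-I\|=O_p(\sqrt{M/N}).$$

*Proof.* Write $\Sigma^{1/2}H\Sigma^{1/2}=K^\top(\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2})K$, where $K=\Sigma^{-1/2}G\Sigma^{1/2}$. Both $\alpha$ and $\beta$ are bounded below. By Lemma 1 and (3), the middle factor is $I+O_p(\sqrt{M/N})$. Using the Frobenius norm,
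$$\|K-I\|\le\alpha^{-1/2}\|(G-I)\Sigma^{1/2}\|_F\le\alpha^{-1/2}|g-\mathbf 1|=O_p(\sqrt{M/N}).\qquad∎$$

*Proof of Theorem 1.* A second-moment bound gives $|\Sigma^{-1/2}\zeta|=O_p(\sqrt{M/N})$. By Lemma 2 and (7),
$$\sup_{|h|\le LN^{-1/2}}|\Psi(h)-\tilde h|_J=O_p(M/N)=o_p(N^{-1/2}).$$
For large $L$, both $|h_0|$ and $|\tilde h|$ are below $LN^{-1/2}/2$ with probability close to one. The ball then contains $h_0$ and is mapped into itself. The bound therefore applies to all iterates at once. ∎

*Proof of Theorem 3.* Lemma 2 applies within each half, so $J^{-1/2}\hat JJ^{-1/2}=I+o_p(1)$. Let $\hat o_i$ be $o_i$ with $\Sigma_d^{-1}$ replaced by the matrix $H_d$ from the other half. Given that other half, the differences $\hat o_i-o_i$ are independent and centered, with second moment $O_p(M/N)$. Hence
$$N^{-1}\sum_i(\hat o_i-o_i)=o_p(N^{-1/2}),\qquad N^{-1}\sum_i|\hat o_i-o_i|^2=o_p(1).$$
The first relation proves oracle normality. Using fitted residuals changes each $\hat o_i$ by at most $C|\hat\theta-\theta_0|_J=o_p(1)$. The second relation then proves consistency of the sandwich. ∎

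## A3 Proof of Theorem 2

In this appendix we assume Model G and $M=O(N)$. The limit of $N\sigma_N^2(c)$ is the case $\Delta=0$ of Lemma 7 below.

### A3.1 Preliminaries

Since $X_d\theta_s=\mathbf 1$ for every $d$, we use coordinates $u=(\omega,\kappa)$ defined by
$$h=\omega\theta_s+\kappa/\sqrt N,\qquad \kappa\perp\theta_s .$$
Then $b=\omega\mathbf 1+f_\kappa$, where $f_\kappa=X\kappa/\sqrt N$. Let $\Phi_N$ denote $\Psi$ in these coordinates. The starting point $u_0$ has $\omega=O_p(N^{-1/2})$ and $\kappa=O_p(1)$.

By Riemann sums, $M^{-1}\sum_dX_d^\top\Pi X_d$ converges. A vector $\theta$ is in the kernel of the limit only if each ratio $\mu_t(d;\theta)/\mu_t(d;\theta_s)$ is constant in $t$. The four constants agree at $t=0$, so $\theta$ is a multiple of $\theta_s$. The limit is thus positive definite on $\theta_s^\perp$.

Let $\mathcal F$ be generated by all the $U_i$, response indicators and assignments. Given $\mathcal F$, the vectors $(q_t^d,\zeta_t^d)_d$ are independent and identically distributed over $t$, with
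$$\begin{aligned}
\operatorname{Cov}(\zeta^d_t,\zeta_t^{d'}\mid\mathcal F)&=\alpha\textstyle\sum_ip_{id}p_{id'},\\
\operatorname{Cov}(q^d_t,\zeta_t^{d'}\mid\mathcal F)&=\alpha\textstyle\sum_ip_{id}p_{id'}\bar U_i,\\
\operatorname{Cov}(q^d_t,q_t^{d'}\mid\mathcal F)&=\alpha\textstyle\sum_ip_{id}p_{id'}\{n^{-1}\sum_jU_{ij}^2+(1-\rho_w)/2\}.
\end{aligned} \tag{8}$$
Also $\mathbb E(w_{id}^2\mid U_i,R_i)=2(2-R_i)$. The law of large numbers and conditional Chebyshev inequalities give
$$\big(|\Pi q|^2,\ \langle\Pi q,\Pi\zeta\rangle,\ |\Pi\zeta|^2\big)=\alpha\tau_N\{(\chi,-\phi,1)+o_p(1)\}. \tag{9}$$
Because $\Pi f_\kappa\perp\mathbf 1$, the next two inner products have conditional mean zero. Their variances give, uniformly for $|\kappa|\le1$,
$$\langle\Pi f_\kappa,q\rangle,\ \langle\Pi f_\kappa,\zeta\rangle=O_p(\sqrt M/N). \tag{10}$$
Finally, $\chi\ge1/2$ and $\phi^2\le\beta r(1-r)/(2-r)^2\le1/8$. In particular, $\Gamma(\omega)\ge1/(\beta+\omega^2)$.

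### A3.2 Lemmas and Proofs

Let $\Gamma_N$ and $F_N$ denote (2) with $\tau_N$ in place of $\tau$. Put $\delta_N=\tau_N+N^{-1/2}$ and $y=1+\omega^2$.

**Lemma 3 (limiting map).** *Uniformly on bounded sets, $(\omega',\kappa')=\Phi_N(\omega,\kappa)$ satisfies*
$$\omega'=F_N(\omega)+\frac{N^{-1}\sum_i\bar U_i}{(\beta+\omega^2)\Gamma_N(\omega)}+o_p(\delta_N),\qquad \kappa'=\frac{\omega\omega'}{y}\kappa+o_p(1).$$
*If $\tau_N\to\tau>0$, then $\Phi_N$ and its first derivatives converge in probability, uniformly on bounded sets, to those of*
$$\Phi(\omega,\kappa)=\big(F(\omega),\ \omega F(\omega)\kappa/y\big).$$

*Proof.* Let $z=q-\omega\zeta$ and $x=\mathbf 1+\omega f_\kappa/y$. Expanding (4) gives $\sqrt y\,g=\mathbf 1-(z+\omega f_\kappa)/y+O(\xi^2)$ entrywise. For $\tilde f=f_{\tilde\kappa}$ with $|\tilde\kappa|\le1$, it follows that
$$\sqrt y\,Gx=\mathbf 1-z/y+O(\xi^2),\qquad \sqrt y\,G\zeta=\zeta+O(\xi^2),\qquad \sqrt y\,G\tilde f=\tilde f+O(\xi^2). \tag{11}$$
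By (3), each remainder has norm $O_p(\sqrt M/N)$ and average $O_p(1/N)$. After applying $\Pi$, each leading term has norm $O_p(\sqrt{M/N})$. The remainders therefore change the inner products in (6) by $O_p(MN^{-3/2})$. Lemma 1, (9) and (10) now give
$$\begin{aligned}
x^\top Hx&=\Gamma_N(\omega)+o_p(1),\\
x^\top H\zeta&=\tau_N(\omega+\phi)/y+\operatorname{av}(\zeta)/(\beta+\omega^2)+o_p(\delta_N),\\
x^\top H\tilde f&=O_p(N^{-1/2}),\\
\tilde f^\top H\zeta&=O_p(\sqrt M/N)=o_p(\tau_N).
\end{aligned} \tag{12}$$
In the same way, the quadratic form $\sum_d\hat w_d\tilde f_d^\top H_d\tilde f_d$ has matrix $\tau_N\{B+o_p(1)\}$, for a fixed positive definite $B$. Also $\sum_d\hat w_d\operatorname{av}(\zeta^d)=4N^{-1}\sum_i\bar U_i+o_p(N^{-1/2})$.

Write
$$\Psi(h)=\omega'\{\theta_s+\omega\kappa/(y\sqrt N)\}+\kappa''/\sqrt N .$$
By (12), the linear system (7) for $(\omega',\kappa'')$ has matrix
$$\begin{pmatrix}4\Gamma_N(\omega)+o_p(1)&O_p(N^{-1/2})\\O_p(N^{-1/2})&\tau_N\{B+o_p(1)\}\end{pmatrix}. \tag{13}$$
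Its right side is $(O_p(\delta_N),o_p(\tau_N))$, with first entry given by (12). Since $N\tau_N\to\infty$, we have $N^{-1/2}\delta_N/\tau_N\to0$. Block elimination gives $\kappa''=o_p(1)$ and the stated formula for $\omega'$.

For the derivatives, take a complex neighborhood of a real compact set, thin enough that $\operatorname{Re}y$, $|\beta+\omega^2|$ and $|\Gamma(\omega)|$ are bounded below. Read all inner products as bilinear forms. The error bounds above, and those of Lemma 1, remain valid there, because their dependence on $u$ was controlled only by Taylor expansion, linearity and Cauchy–Schwarz. So $\Phi_N$ is holomorphic on this neighborhood with probability tending to one, and it converges uniformly to $\Phi$. Cauchy's estimates give convergence of the derivatives. ∎

From here to the end of the lemmas, $\tau_N\to\tau>0$.

**Lemma 4 (attraction).** *We have $F'>0$ on $(0,\infty)$. Suppose that $F(\bar\omega)=\bar\omega$ and $|F'(\bar\omega)|<1$. Let $\mathcal K$ be a compact set of points $(\omega,\kappa)$ whose iterates $F^k(\omega)$ tend to $\bar\omega$. With probability tending to one, all $\Phi_N$-orbits from $\mathcal K$ converge to a single fixed point, which equals $(\bar\omega,0)+o_p(1)$.*

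*Proof.* For $\omega>0$,
$$\frac1{F(\omega)}=\frac{\chi+2\phi\omega+\omega^2}{(\omega+\phi)y}+\frac{y}{\tau(\omega+\phi)(\beta+\omega^2)}.$$
The second term has negative derivative because $\beta<1$. The derivative of the first is $-\{(\omega+\phi)y\}^{-2}$ times
$$\omega^4+4\phi\omega^3+(2\phi^2+3\chi-1)\omega^2-2\phi(1-\chi)\omega+\chi-2\phi^2\ \ge\ \tfrac12\omega^2-\phi\omega+\tfrac14>0 .$$
This proves the first claim.

Along a $\Phi$-orbit from $\mathcal K$, the multiplier of $\kappa$ tends to $\bar\omega^2/(1+\bar\omega^2)<1$. The orbit therefore tends to $(\bar\omega,0)$. The derivative of $\Phi$ there is diagonal, with norm below one. By Lemma 3, $\Phi_N$ is a contraction of any sufficiently small fixed closed ball around this point into itself. By compactness, one fixed iterate of $\Phi$ maps $\mathcal K$ into the concentric ball of half the radius. The same iterate of $\Phi_N$ then maps $\mathcal K$ into the ball. Apply the contraction principle. ∎

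The next lemma will show that the algorithm does not start too close to an unstable root. Let $\tilde q$ and $\tilde\zeta$ denote $q$ and $\zeta$ minus their means given $\mathcal F$, and put
$$\Xi=-\frac1{4\alpha\Gamma(0)}\sum_t\sum_d\tilde q_t^d\tilde\zeta_t^d .$$

**Lemma 5 (fluctuations).** *Let $R_i$ be independent of $U_i$. For $u=0$ and for $u=u_0$,*
$$\Phi_N(u)=\big(\Xi+\varpi_u+o_p(N^{-1/2}),\ O_p(N^{-1/2})\big),$$
*where $\varpi_u$ is $\mathcal F$-measurable and $\Xi,\varpi_u=O_p(N^{-1/2})$. For any $\mathcal F$-measurable sequence $\varpi$, the variable $\sqrt N|\Xi-\varpi|$ is bounded away from zero in probability.*

*Proof.* We may restrict to the event $\max_t|b_t|\le LN^{-1/2}$, which has probability close to one for large $L$. On this event $x=\mathbf 1+O(\xi^2)$, so (11)–(13) hold with $\mathbf 1$ in place of $x$. Expand one order further:
$$g=\mathbf 1-q+(b\zeta-\tfrac12b^2+\tfrac32q^2)+O(\xi^3),\qquad G\zeta=\zeta-q\zeta+O(\xi^3).$$
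Since $M\asymp N$, this gives
$$\langle\Pi g,\Pi G\zeta\rangle=-\sum_t\tilde q_t\tilde\zeta_t+\langle\Pi(b\zeta-\tfrac12b^2+\tfrac32q^2),\Pi\zeta\rangle+\langle\Pi q,\Pi(q\zeta)\rangle+O_p(N^{-1}).$$

The two cubic terms are $O_p(N^{-1/2})$ by (3). We have $h_0-\mathbb E(h_0\mid\mathcal F)=O_p((NM)^{-1/2})$, so replacing $b$ by $\mathbb E(b\mid\mathcal F)$ changes them by $O_p(N^{-1})$. Each then has the form $\sum_tv_tv_t'-M\operatorname{av}(v)\operatorname{av}(v')$. The pairs $(v_t,v'_t)$ are conditionally independent, with conditional $L^4$ norms $O_p(N^{-1})$ and $O_p(N^{-1/2})$. By Chebyshev's inequality, each cubic term is within $O_p(\sqrt MN^{-3/2})=O_p(N^{-1})$ of an $\mathcal F$-measurable variable.

Independence of $R_i$ and $U_i$ makes the second line of (8) $O_p(N^{-3/2})$. Thus $\sum_t\tilde q_t\tilde\zeta_t=O_p(N^{-1/2})$. The second term of (6) contributes $\beta^{-1}\sum_ip_i\bar U_i+o_p(N^{-1/2})$ to $\mathbf 1^\top H\zeta$. Solving the system (13), whose right side is now $O_p(N^{-1/2})$, proves the expansion.

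For the last claim, the conditional variance of $\sum_d\tilde q_t^d\tilde\zeta_t^d$ is
$$\sum_{d,d'}\operatorname{Cov}(q_t^d,q_t^{d'}\mid\mathcal F)\operatorname{Cov}(\zeta_t^d,\zeta_t^{d'}\mid\mathcal F)+O_p(N^{-3}).$$
The remainder consists of fourth cumulants and products of cross-covariances. By (8), every displayed product is nonnegative, and the diagonal ones are at least $N^{-2}/C$. The conditional third absolute moment is $O_p(N^{-3})$. By the Berry–Esseen theorem, the conditional law of $\sqrt N\Xi$ is within $o_p(1)$, in Kolmogorov distance, of a normal law with variance bounded below. ∎

For the sandwich, let $\ell_d=H_dX_d\hat J^{-1}c$ and $\psi_i(u)=\sum_dw_{id}\ell_d^\top(\bar\varepsilon_i-b^d)$. Then $\widehat{\rm se}^2=N^{-2}\sum_i\psi_i^2$, evaluated at the limit of the algorithm. Write $\bar e_i\in\mathbb R^M$ for the average of $e_{ij}$ over $j$.

**Lemma 6 (sandwich).** *Uniformly on bounded sets of $u$,*
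$$\psi_i(u)=\frac{c^\top\theta_s}4\sum_dw_{id}\Big\{\bar U_i-\omega-\frac{\langle\Pi(q^d-\omega\zeta^d),\bar e_i\rangle}{\alpha y\Gamma(\omega)}\Big\}$$
*up to an error whose mean square over $i$ is $o_p(1)$. Consequently:*

1. *$N^{-1}\sum_i\psi_i(u)^2=O_p(1)$ uniformly on bounded sets;*
2. *$N^{-1}\sum_i\{\psi_i(u)-\psi_i(0)\}^2=o_p(1)$ whenever $u=o_p(1)$;*
3. *$\max_i|\psi_i(0)|=o_p(\sqrt N)$.*

*Proof.* In the basis used for (13), the functional $c$ has entries $(c^\top\theta_s,0)+O(N^{-1/2})$. Hence
$$X\hat J^{-1}c=\{c^\top\theta_s/(4\Gamma)+o_p(1)\}x+f_{\tilde\kappa},\qquad\tilde\kappa=o_p(1).$$
By (6) and (11), $|Hx+\Pi z/(\alpha y)|=o_p(1)$ and $\|H\|=O_p(1)$. Together with (12) and $\mathbf 1=x-\omega f_\kappa/y$, this gives
$$\Big|\ell_d+\frac{c^\top\theta_s}{4\alpha y\Gamma}\Pi z^d\Big|=o_p(1),\qquad \ell_d^\top\mathbf 1=\frac{c^\top\theta_s}4+o_p(1),\qquad \ell_d^\top f_\kappa=o_p(1).$$
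Now $\bar\varepsilon_i-b=(\bar U_i-\omega)\mathbf 1+\bar e_i-f_\kappa$. The $N\times M$ matrix $(\bar e_{it})$ has independent $\mathcal N(0,\alpha)$ entries, so its operator norm is $O_p(\sqrt N)$. Thus $N^{-1}\sum_i\langle v,\bar e_i\rangle^2\le O_p(1)|v|^2$ simultaneously for all $v$. This proves the expansion and, with (9), the first two consequences.

For the third, write $\langle\Pi q,\bar e_i\rangle=\sum_t\tilde q_t\bar e_{it}-M\operatorname{av}(\tilde q)\operatorname{av}(\bar e_i)$, and work on the event $\hat w\ge1/2$. The summands are conditionally independent, with conditional mean $\alpha p_i\bar U_i$ and $L^4$ norm $O(N^{-1/2})$. The last term has $L^4$ norm $O(N^{-1/2})$. So $\langle\Pi q,\bar e_i\rangle$ has bounded fourth moment, and its maximum over $i$ is $O_p(N^{1/4})$. The same holds for $\bar U_i$. An error with mean square $o_p(1)$ has maximum $o_p(\sqrt N)$. ∎

### A3.3 Core Results

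*Proof of Theorem 2(a).* Here $\tau_N\to0$. By Lemma 3, $\Phi_N$ maps any fixed ball into a set of points of size $o_p(1)$. The starting point lies in a large ball with probability close to one. Hence $\omega_k=o_p(1)$ uniformly in $k\ge0$, and $\kappa_k=o_p(1)$ uniformly in $k\geq1$. Applying Lemma 3 again gives
$$\omega_k=\beta\phi\tau_N+N^{-1}\sum_i\bar U_i+o_p(\delta_N)$$
uniformly in $k\ge1$. Finally, $\phi\tau_N=2\operatorname{Cov}(R_i,\bar U_i)M/N$. ∎

*Proof of Theorem 2(b).* Direct calculation gives
$$F(\omega)-\omega=\frac{P(\omega)}{y^2(\beta+\omega^2)\Gamma(\omega)}.$$
Since $P(0)>0$ and $P(\omega)\to-\infty$, the root $\omega_*$ exists. A positive root is multiple only when $1/\tau$ is a critical value of a fixed nonconstant rational function, which excludes finitely many $\tau$.

At a simple first root, $0<F'(\omega_*)<1$. Because $F$ is increasing, its iterates from $[0,\omega_*]$ tend to $\omega_*$. Since $0<F(0)<\omega_*$, the same holds from a neighborhood of zero. Lemma 4 gives the limit, and Lemma 6 gives the order of $\widehat{\rm se}$. ∎

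In the last two parts, $\phi=0$ and $\chi=(1+\rho_w)/2$. The derivative of $\Phi$ at zero is $\operatorname{diag}(\lambda,0)$, where $\lambda=\tau\beta/(1+\chi\tau\beta)$. The sign of $\lambda-1$ is that of $\tau-\tau_c$. For $\lambda\ne1$, Lemma 3 and the inverse function theorem give a fixed point $u^\circ=o_p(1)$ of $\Phi_N$, unique in a fixed neighborhood of zero. Linearizing, with $\Phi_N(0)=O_p(N^{-1/2})$ from Lemma 5, gives
$$u^\circ=\operatorname{diag}\{(1-\lambda)^{-1},I\}\,\Phi_N(0)+o_p(N^{-1/2}). \tag{14}$$

*Proof of Theorem 2(c).* By Lemma 4 with $\bar\omega=0$, the algorithm converges to $u^\circ$. By (14),
$$c^\top(\hat\theta_\infty-\theta_0)=\frac{c^\top\Psi(0)}{1-\lambda}+o_p(N^{-1/2}),\qquad c^\top\Psi(0)=\frac1N\sum_i\psi_i(0).$$

We now use sign symmetry, as in Efron (1969). Negating $(U_i,e_i)$ for one cluster preserves the law of the data. By (4) and (5), it leaves every $H_d$ and $\hat J$ unchanged at $h=0$. It therefore negates $\psi_i(0)$ and fixes the other terms. Given the absolute values $|\psi_i(0)|$, the ratio
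$$Z_N=\sum_i\psi_i(0)\Big/\Big\{\sum_i\psi_i(0)^2\Big\}^{1/2}$$
is a weighted sum of independent signs with variance one.

By Lemma 5, $\sqrt N|c^\top\Psi(0)|$ is bounded away from zero in probability. Since $Z_N=O_p(1)$, so is $N^{-1}\sum_i\psi_i(0)^2$. The third consequence of Lemma 6 then gives Lindeberg's condition, so $Z_N\Rightarrow\mathcal N(0,1)$. The second consequence lets us replace $\psi_i(0)$ by $\psi_i(u^\circ)$ in the denominator. ∎

*Proof of Theorem 2(d).* The map $F$ is odd. Its nonzero fixed points satisfy $y^2-\nu y+\nu(1-\beta)=0$. At $y=1$, the left side is $1-\nu\beta<0$. There is thus exactly one root above one. It is simple and equals $1+\omega_*^2$. By monotonicity, $F^k(\omega)\to\operatorname{sign}(\omega)\,\omega_*$ for every $\omega\ne0$, and $0<F'(\omega_*)<1$.

It remains to show that the algorithm escapes from $u^\circ$. Let $u_k$ be its iterates, and write $u_k-u^\circ=(\check\omega_k,\check\kappa_k)$. By Lemma 5 and (14),
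$$\check\omega_1=\frac{\lambda}{\lambda-1}\,\Xi+\varpi+o_p(N^{-1/2}),\qquad \check\kappa_1=O_p(N^{-1/2}),$$
with $\varpi$ measurable with respect to $\mathcal F$. By the last claim of Lemma 5, for large fixed $L$ the event
$$\check\omega_1\ne0,\qquad|\check\kappa_1|\le L|\check\omega_1|$$
has limiting probability as close to one as we wish.

Choose $\iota>0$ with $\iota(1+L)\le\min\{L,(\lambda-1)/2\}$. By Lemma 3, there is a fixed $\delta>0$ such that the derivative of $\Phi_N$ is within $\iota$ of $\operatorname{diag}(\lambda,0)$ on the ball $|u-u^\circ|\le\delta$. As long as $u_k$ stays in that ball, induction gives
$$|\check\omega_{k+1}|\ge\frac{1+\lambda}2|\check\omega_k|,\qquad |\check\kappa_{k+1}|\le\iota(1+L)|\check\omega_k|\le L|\check\omega_{k+1}| .$$
The orbit therefore leaves the ball. Its first point outside lies in a fixed compact set on which $|\omega|\ge\delta/(2+2L)$. By Lemma 4, the orbit converges to $(\pm\omega_*,0)+o_p(1)$.

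Negating all residuals preserves the law of the data and negates every $u_k$. The two signs are thus equally likely. Lemma 6 gives the order of $\widehat{\rm se}$. ∎

## A4 Proof of Theorem 4

We perturb the standard deviations by amounts that help an oracle but are hard to learn from the data. Fix $\Delta\ge0$, let $\delta=\sqrt{\Delta/M}$, and for $\eta\in\{-1,1\}^M$ set
$$Y_{ijt}^{(d)}=\mu_t(d;\theta_s)Z_{ijt},\qquad Z_{ijt}=\omega+\frac{U_{ij}+e_{ijt}}{1+\delta\eta_t}. \tag{15}$$
Here $\theta_0=\omega\theta_s$. For large $N$, these laws lie in $\mathcal P(C_0)$, with $C_0$ not depending on $\Delta$. Let $X_d$ keep its meaning from Model G. Call $\eta$ *balanced* if $|X_d^\top\eta|\le M^{2/3}$ for every $d$. By Chebyshev's inequality, a uniformly random $\eta$ is balanced with probability tending to one.

**Lemma 7.** *Along any sequence of balanced $\eta$, we have $N\sigma_N^2(c)\to(c^\top\theta_s)^2/I_0$, where $I_0=1/\beta+\Delta/\alpha$. This holds whether or not $R_i$ depends on $U_i$.*

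*Proof.* Use the parameter directions $\theta_s$ and $\kappa/\sqrt M$, with $\kappa\perp\theta_s$. The corresponding standardized regressors are $x=\mathbf 1+\delta\eta$ and $\operatorname{diag}(x)X_d\kappa/\sqrt M$. Recall that $\Sigma^{-1}=\Pi/\alpha+\mathbf 1\mathbf 1^\top/\{M^2(\beta+\alpha/M)\}$.

Balance gives $x^\top\Sigma^{-1}x\to I_0$, and it makes the cross terms $O(M^{-1/3})$. Summed over $d$, the $\kappa$-block has a positive definite limit, as shown in Appendix A3.1. In this basis, $c$ tends to $(c^\top\theta_s,0)$. Since $\sum_dw_{id}=4$, one cluster's contribution to $c^\top\tilde h$ is $(c^\top\theta_s/I_0)\,x^\top\Sigma^{-1}\bar\varepsilon_i+o(1)$ in $L^2$. Its variance has the stated limit. ∎

*Proof of Theorem 4.* Fix $\rho_w=r=1/2$ and $\rho_b=0$, and let $R_i$ be independent of $U_i$. Positivity of $\mu_t(d;\theta_s)$ is an open condition on the first five coordinates of $\theta_s$. We can therefore choose $\theta_s$ with $c^\top\theta_s\ne0$.

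Draw $\eta$ uniformly, and reveal the additional variables $\tilde U_{ij}=U_{ij}+\omega$ to the analyst. Assignments and response indicators carry no information about $\omega$. The variables $\tilde U$ have Fisher information $N/\beta$. Given $\tilde U$, the data at different occasions are independent, so their conditional informations add.

Fix an occasion $t$ and let $\sigma^2=1-\rho_w$. By (15),
$$e_{ijt}=Z_{ijt}-\tilde U_{ij}+\delta\eta_t(Z_{ijt}-\omega).$$
Put $S=\sum_{ij}e_{ijt}$ and $S'=\sum_{ij}(Z_{ijt}-\omega)$. Both have $L^4$ norm at most $C\sqrt N$. If $\eta_t$ were known, the score for $\omega$ would be $\delta\eta_tS/\sigma^2$. The quantities $S'$ and $S-\delta\eta_tS'$ are functions of the data and $\omega$. The score in the mixture is therefore
$$\{\delta\pi(S-\delta\eta_tS')+\delta^2S'\}/\sigma^2, \tag{16}$$
where $\pi$ is the posterior mean of $\eta_t$.

We have $\pi=\tanh(\Lambda/2)$, with log likelihood ratio
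$$\Lambda=\sum_{ij}\Big\{\log\frac{1+\delta}{1-\delta}-\frac{2\delta}{\sigma^2}(Z_{ijt}-\tilde U_{ij})(Z_{ijt}-\omega)\Big\}.$$
Given $\eta_t$, the product in this display has mean $\sigma^2+O(\delta)$. The clusters thus contribute independent terms with mean $O(\delta^2)$ and $L^4$ norm $O(\delta)$. Hence
$$\|\pi\|_{L^4}\le C\min(1,\ \delta\sqrt N+\delta^2N)\le C\delta\sqrt N .$$
By Hölder's inequality, (16) has $L^2$ norm at most $C\delta^2N$. At every $\omega$, the total Fisher information is therefore at most
$$N/\beta+CM\delta^4N^2=N\{1/\beta+C\Delta^2N/M\}, \tag{17}$$
where $C$ depends only on $n$.

Let $\hat\omega=c^\top\hat\theta/c^\top\theta_s$. The assumed convergence holds along every sequence, so it is uniform over balanced $\eta$. By Lemma 7, under the mixture with $\omega=a/\sqrt N$, we have $\sqrt N\hat\omega\Rightarrow\mathcal N(a,v/I_0)$.

Compare this mixture with the one at $\omega=0$, using the squared Hellinger distance $\int(\sqrt{p}-\sqrt{p'})^2$. Integrating the derivative of the root density shows that this distance is at most $a^2/(4N)$ times the bound (17). Hellinger distance cannot increase under a statistic, and it is lower semicontinuous under weak convergence. Therefore
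$$2-2\exp\Big(-\frac{a^2I_0}{8v}\Big)\le\frac{a^2}4\Big(\frac1\beta+\frac{C\Delta^2}m\Big).$$
Letting $a\to0$ gives
$$v\ge\frac{1/\beta+\Delta/\alpha}{1/\beta+C\Delta^2/m}.$$

If $m=\infty$, letting $\Delta\to\infty$ contradicts $v<\infty$. Otherwise take $\Delta=c_1\min(m,\sqrt m)$ with $c_1=1/(2\alpha C)$. Then $C\Delta^2/m\le\min\{\Delta/(2\alpha),\,Cc_1^2\}$, and so
$$v-1\ge\frac{c_1\min(m,\sqrt m)}{2\alpha(1/\beta+Cc_1^2)}.\qquad∎$$
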